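\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\D}{{\rm D}}
\newcommand{\e}{{\rm e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\B}{\mathbb{B}}

\begin{document}

\title{\LARGE A Short Proof of Global Linearization for Parameterized Systems\\
with a Nonresonant, Exponentially Stable Equilibrium Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Koopman operator supplies coordinates in which a nonlinear system evolves
linearly. Katayama, Mauroy, and Susuki studied when such coordinates exist
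globally and vary continuously with a parameter in the $C^k$ norm. This paper
gives a short proof of their main theorem. The setting is a $C^k$ vector field,
$k\geq2$, on a compact, positively invariant state space, with a globally
exponentially stable equilibrium point that satisfies nonresonance and spectral
spread conditions. The vector field and its state derivatives are taken to be
jointly continuous in the state and the parameter; we show that continuity in
the parameter at each fixed state is not enough. After a polynomial change of
coordinates, variation of constants gives a differential equation whose
right-hand side decays exponentially in time. We compress the time axis to
$[0,1]$ and obtain the linearization from the time-one map. Its smoothness and
its continuity in the parameter then follow together from the textbook theorem
on the dependence of solutions on their data.
\end{abstract}

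\section{Introduction}
\label{sec:intro}
The Koopman operator describes a nonlinear system by a linear evolution of
functions of the state, and it is now a common tool in systems and control
\cite{mauroy}. When finitely many of these functions span an invariant subspace
and serve as coordinates on the whole state space, they give a \emph{global
linearization}. For an exponentially stable equilibrium point, under
nonresonance and spectral spread conditions, such coordinates exist locally by
Sternberg's theorem \cite{sternberg}. They extend to the basin of attraction
\cite{lan} and are determined by their derivative at the equilibrium point
\cite{kvalheim}.

For systems with inputs, one also needs to know how the coordinates change with
the input. Katayama, Mauroy, and Susuki \cite{katayama} addressed this question
for a system $\dot x=F^u(x)$ with a parameter $u$, a compact and positively
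invariant state space, and a globally exponentially stable equilibrium point
(GES EP). Their main result \cite[Theorem~4]{katayama} states that, under the
same two spectral conditions, the global linearization $\psi^u$ is continuous
in $u$ in the $C^k$ norm. Its proof builds on the existence theory of
\cite{kvalheim} and adds a perturbation analysis of the resolvent of the Koopman
generator.

The purpose of this paper is to prove that theorem, existence included, from
elementary facts on ordinary differential equations
(Theorem~\ref{thm:main}). A polynomial change of coordinates first brings the
system to the form $\dot y=Ay+R(y)$ with $R(y)=O(|y|^k)$. The variable
$w=\e^{-tA}y$ then obeys
\[
\dot w=\e^{-tA}R(\e^{tA}w).
\]
Here $R$ is composed only with \emph{linear} maps, so one line shows that the
right-hand side and its first $k$ derivatives decay exponentially. Hence
$t=\infty$ becomes an ordinary finite time after the substitution $s=t/(1+t)$,
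and the value of $w$ at that time is the linearizing coordinate. This adapts a
device known for Euler-like vector fields \cite{blm,meinrenken}.

One hypothesis needs care. We require $F^u(x)$ and its derivatives in $x$ to be
continuous in $(u,x)$. Assumption~2 of \cite{katayama} is worded as continuity
in $u$ for each fixed $x$, and if it is read literally in that way, the theorem
is false (Section~\ref{sec:joint}). Our other hypotheses are those of
\cite{katayama} or weaker.

The paper proceeds as follows. Notation and the tool from ordinary differential
equations are given below. Section~\ref{sec:system} introduces the system and
the polynomial coordinates. Section~\ref{sec:main} states the theorem and
compares its proof with earlier ones. Section~\ref{sec:examples} contains
examples, and Section~\ref{sec:conclusion} is the conclusion. The proofs are in
Appendix~\ref{app:proofs}.

\subsection{Preliminary}
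\subsubsection*{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm of
a linear or multilinear map, and $\D^j$ for the $j$-th derivative in the state
variable. For $m\in\mathbb{N}_{\geq0}^n$, we put $|m|=\sum_\ell m_\ell$ and
$m\cdot\lambda=\sum_\ell m_\ell\lambda_\ell$. A map on the closure of an open
set is $C^k$ if it is the restriction of a $C^k$ map on a neighborhood.

\begin{definition}
Maps $f^v$ of class $C^k$, indexed by a parameter $v$, form a \emph{$C^k$
family} if $\D^jf^v(x)$ is continuous in $(v,x)$ for every integer
$0\leq j\leq k$.
\end{definition}
Compositions of $C^k$ families are $C^k$ families. On a compact domain $\X$ and
for finite $k$, the definition is equivalent to continuity of $v\mapsto f^v$ in
the norm $\max_{j\leq k}\sup_{x\in\X}\|\D^jf(x)\|$ of $C^k(\X)$.

\subsubsection*{Ordinary Differential Equations}
We use the standard finite-time theorem on dependence on initial values and
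parameters. It asks only for continuity in time.

\begin{proposition}[See {\cite[Chap.~V, Secs.~2--4]{hartman}}]
\label{prop:ode}
Let $k\geq1$, and let $\V\subset\R^d$ and $\Omega\subset\R^n$ be open. Let
$Z^{s,u}$, $(s,u)\in[0,1]\times\V$, be a $C^k$ family of vector fields on
$\Omega$. Then the set of $(u,w_0)\in\V\times\Omega$ for which the unique
solution of
\[
dw/ds=Z^{s,u}(w),\qquad w(0)=w_0,
\]
exists on $[0,1]$ is open. On this set, the time-one maps
$W^u:w_0\mapsto w(1)$ form a $C^k$ family, and their derivatives are given by
the variational equations.\footnote{To obtain an open time interval as in
\cite{hartman}, extend $Z^{s,u}$ so that it is constant in $s$ on each side of
$[0,1]$.}
\end{proposition}

\section{Parameterized Systems and Their\\ Koopman Generators}
\label{sec:system}
\subsection{Setting}
Let $k\in\{2,3,\ldots\}\cup\{\infty\}$ and let $\UU\subset\R^d$ be open. We
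study the system
\begin{equation}
\label{eq:system}
\dot x=F^u(x),\qquad x\in\X\subset\R^n,\quad u\in\UU,
\end{equation}
whose flow is denoted by $S_t^u$, under three assumptions.

\begin{assumption}
\label{asm:space}
The set $\X$ is the closure of a bounded open set, and it is positively
invariant for every $u\in\UU$.
\end{assumption}
\begin{assumption}
\label{asm:family}
The vector fields $F^u$ form a $C^k$ family on $\X$.
\end{assumption}
\begin{assumption}
\label{asm:ges}
The origin lies in the interior of $\X$ and is a GES EP for every $u\in\UU$.
That is, there are $C_u,c_u>0$ with $|S_t^u(x)|\leq C_u\e^{-c_ut}|x|$ for all
$x\in\X$ and $t\geq0$.
\end{assumption}

\begin{remark}
\label{rem:flow}
As usual, for each $T\geq0$ the maps $S_T^u$ form a $C^k$ family of
diffeomorphisms of $\X$ onto their images. The boundary of $\X$ causes no
difficulty here. For fixed $u$, extend $F^u$ to a neighborhood of $\X$ and use
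the flow of the extension. For continuity, Gronwall's inequality gives
\[
|S_t^u(x)-S_t^{u_0}(x)|\leq t\e^{\kappa t}\sup\nolimits_{\X}|F^u-F^{u_0}|,
\]
where $\kappa$ is a Lipschitz constant of $F^{u_0}$ on $\X$. Thus $S_t^u(x)$ is
continuous in $(t,u,x)$. So is $\D^jS_t^u(x)$ for $j=1,2,\ldots$ up to $k$ in
turn, because it solves a linear variational equation whose coefficients are
already known to be continuous.
\end{remark}

The Koopman generator of \eqref{eq:system} is $L^uf:=\D f\cdot F^u$, applied
componentwise to vector-valued $f$. Let $A^u:=\D F^u(0)$, with eigenvalues
$\lambda^u=(\lambda_1^u,\ldots,\lambda_n^u)$. Their real parts are negative, by
Assumption~\ref{asm:ges} and $\D S_t^u(0)=\e^{tA^u}$.

\begin{definition}
\label{def:nonres}
The matrix $A^u$ is \emph{nonresonant below order $k$} if
$\lambda_i^u\neq m\cdot\lambda^u$ for all $i$ and all
$m\in\mathbb{N}_{\geq0}^n$ with $2\leq|m|<k$.
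\end{definition}
\begin{definition}
\label{def:spread}
The matrix $A^u$ satisfies the \emph{$k$-spectral spread condition} if
$\min_i{\rm Re}\,\lambda_i^u>k\max_i{\rm Re}\,\lambda_i^u$. For $k=\infty$ this
imposes no restriction.
\end{definition}

\subsection{Polynomial Coordinates}
For finite $k$, let $\mathcal P$ be the space of polynomial maps $\R^n\to\R^n$
all of whose terms have degree at least $2$ and less than $k$. In particular,
$\mathcal P=\{0\}$ for $k=2$. The next statement is Poincar\'e's classical
normalization; see also \cite{sternberg,kvalheim}. We prove it for
completeness.

\begin{proposition}
\label{prop:poly}
Let $k<\infty$. Suppose that Assumptions~\ref{asm:space}--\ref{asm:ges} hold
and that every $A^u$ is nonresonant below order $k$. Then, for each $u$, there
is exactly one $q^u\in\mathcal P$ such that $p^u(x):=x+q^u(x)$ satisfies
\begin{equation}
\label{eq:poly}
L^up^u(x)-A^up^u(x)=O(|x|^k)\quad\text{as }x\to0.
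\end{equation}
The coefficients of $q^u$ are continuous in $u$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\section{Global Linearization Result}
\label{sec:main}
The approximate solution $p^u$ becomes exact when it is transported along the
flow for an infinite time.

\begin{theorem}
\label{thm:main}
Let $2\leq k\leq\infty$, and let the system \eqref{eq:system} satisfy
Assumptions~\ref{asm:space}--\ref{asm:ges}. Suppose that, for every $u\in\UU$,
the matrix $A^u$ is nonresonant below order $k$ and satisfies the $k$-spectral
spread condition. Then, for each $u$, there is a unique $C^k$ map
$\psi^u:\X\to\R^n$ with
\begin{equation}
\label{eq:conj}
L^u\psi^u=A^u\psi^u,\qquad \D\psi^u(0)=I.
\end{equation}
It is a $C^k$ diffeomorphism onto its image, and $u\mapsto\psi^u$ is continuous
in the $C^k(\X)$ norm (in every $C^\ell(\X)$ norm if $k=\infty$). For finite
$k$,
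\begin{equation}
\label{eq:limit}
\psi^u(x)=\lim_{t\to\infty}\e^{-tA^u}p^u(S_t^u(x)),\qquad x\in\X.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

Equation \eqref{eq:conj} says that $z=\psi^u(x)$ obeys $\dot z=A^uz$ along
every trajectory. With continuity of the vector field understood jointly,
Theorem~\ref{thm:main} contains \cite[Theorem~4]{katayama}. Indeed, the case
$k=1$ allowed there is empty, since the $1$-spectral spread condition never
holds. The $k$-nonresonant condition used there forbids all nontrivial
relations with $|m|\leq k$, and so it implies Definition~\ref{def:nonres}. It
also excludes repeated eigenvalues, which we permit.

\subsubsection*{Difference from Earlier Proofs}
The proof in \cite{katayama} imports a contraction estimate and the
parameter-free linearization theorem from \cite{kvalheim}. It then applies the
Hille--Yosida theorem, strong convergence of semigroups and resolvents, contour
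integrals for eigenprojections, and a trivialization of a vector bundle. None
of these is needed here. On the other hand, we do not recover the results of
\cite{katayama} on the resolvent itself.

The shortest earlier argument known to us for finite smoothness with parameters
is that of Berger and Reinke \cite[Lemmas~3.3 and~3.5]{berger}, written for
skew products of contractions $f$ with diagonal linear parts. After the
polynomial step, it sets up a Banach space of maps that are flat to order $k$,
estimates $h\mapsto \D f(0)^{-1}h\circ f$ on that space by Fa\`a di Bruno's
formula, and uses the dependence of the fixed point of a contraction on
parameters. We replace these steps by the single inequality \eqref{eq:key}. No
operator on a function space appears, and no derivative of the nonlinear flow
is estimated. Proposition~\ref{prop:ode} is not an added cost: a proof based on
maps needs it too, in order to know that the time-one maps of
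\eqref{eq:system} form a $C^k$ family.

\subsubsection*{Related Work}
Local linearizations and normal forms depending on parameters were studied
before \cite{katayama}; see, e.g., \cite{sell,kalinin,berger}. Limits such as
\eqref{eq:limit} go back to \cite{sternberg} and are treated as wave operators
in \cite{nelson}. For fixed $u$, formula \eqref{eq:limit} and the uniqueness
statement are in \cite[Theorem~1]{kvalheim}. Extending a local conjugacy along
the flow is also standard \cite{lan}. Variation of constants was used to
normalize analytic vector fields in \cite{carletti}.

The closest precedent for our argument is the Moser-type linearization of
Euler-like vector fields by Bursztyn, Lima, and Meinrenken
\cite[Lemma~2.4]{blm}, and its weighted version
\cite[Lemmas~2.1 and~2.5]{meinrenken}; see \cite{qiu} for a formal
counterpart. In \cite{blm,meinrenken}, the model flow is a scaling with integer
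weights, and the rescaled remainder extends smoothly to the endpoint of the
time interval. Our observation is that a \emph{continuous} extension in time
suffices, and that the spectral spread condition provides one for a general
stable linear part, in finite smoothness and locally uniformly in the
parameter.

\section{Examples}
\label{sec:examples}
\subsection{The Construction in Closed Form}
For $\gamma\in\R$, take the system of \cite[Sec.~V]{katayama},
\[
\dot x_1=-x_1,\qquad \dot x_2=(u-1)x_2+(\gamma+u)x_1^2,
\]
with $\UU=(-1,1/2)$ and $\X=\{|x_1|\leq1,\ |x_2|\leq2|\gamma|+2\}$.
Theorem~\ref{thm:main} applies with $k=2$ and $p^u(x)=x$. The variable
$w=\e^{-tA^u}x$ satisfies
\[
\dot w_1=0,\qquad \dot w_2=(\gamma+u)\e^{-(1+u)t}w_1^2 .
\]
Integrating up to $t=\infty$ recovers the map found in \cite{katayama},
\[
\psi^u(x)=\Bigl(x_1,\ x_2+\frac{\gamma+u}{1+u}x_1^2\Bigr)^{\!\top}.
\]
The double eigenvalue at $u=0$ needs no separate treatment.

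\subsection{Continuity at Each Fixed State Is Not Enough}
\label{sec:joint}
Let $\X=[-1,1]$ and $\UU=(-1,1)$. Choose a smooth $\beta\geq0$ supported in
$[1/2,2]$ with $\beta(1)=1$, and put
\[
F^0(x)=-x,\qquad F^u(x)=-x\bigl(1+\beta(x/u)\bigr)\quad(u\neq0).
\]
Assumptions~\ref{asm:space} and~\ref{asm:ges} hold, and $A^u=-1$ meets the
spectral conditions of \cite{katayama} for every $k\geq2$. For fixed $x$ and
all sufficiently small $u$, the fields $F^u$ and $F^0$ agree near $x$. Hence
every $\D^jF^u(x)$ is continuous in $u$ for fixed $x$.

Evaluating \eqref{eq:conj} at $x=0$ and at $x=u\neq0$ gives $\psi^u(0)=0$ and
\[
2\,\D\psi^u(u)=\psi^u(u)/u .
\]
If $\psi^u\to\psi^0$ in $C^1(\X)$ as $u\to0$, the two sides would tend to $2$
and $1$, respectively. So $\psi^u$ is not continuous in $u$ even in the $C^1$
norm. This is why Assumption~\ref{asm:family} is stated jointly in $(u,x)$.

\section{Conclusion}
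\label{sec:conclusion}
We reproved the global linearization theorem of \cite{katayama} for $C^k$
families of vector fields on a compact, positively invariant set with a GES EP,
under nonresonance and spectral spread conditions. Nonresonance makes one
finite linear system solvable. The spectral spread condition turns infinite
time into a finite time for an auxiliary differential equation. Existence,
smoothness, and continuity in the parameter are then all read off from the
time-one map of that equation. The separate question of bilinearization raised
in \cite{katayama} was not considered here.

\appendices
\section{Collection of Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:poly}}
\begin{proof}
Let $J$ take a map to its Taylor polynomial of degree $k-1$ at the origin.
Define the linear map $H^u:\mathcal P\to\mathcal P$ by
$H^uq:=J(L^uq-A^uq)$. Condition \eqref{eq:poly} is the square linear system
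\[
H^uq^u=-J(F^u-A^ux)\in\mathcal P,
\]
whose matrix and right-hand side are continuous in $u$. It therefore suffices
to show that $H^u$ is injective.

Suppose that $H^uq=0$ with $q\neq0$. Let $h$ be the nonzero homogeneous part of
$q$ of lowest degree $j$, so that $2\leq j<k$. The terms of degree $j$ give
$\D h(x)A^ux=A^uh(x)$, and hence
\[
h(\e^{tA^u}x)=\e^{tA^u}h(x).
\]
For fixed $x$, the left side is a linear combination of functions
$t^\ell\e^{(m\cdot\lambda^u)t}$ with $|m|=j$, and the right side is one of
functions $t^\ell\e^{\lambda_i^ut}$. The two sets of exponents are disjoint by
nonresonance. Since the functions $t^\ell\e^{\mu t}$ are linearly independent,
both sides vanish. At $t=0$ this gives $h=0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $k<\infty$ until the last paragraph. Fix $u_0\in\UU$. Below, $u$ ranges
over an open neighborhood $\V$ of $u_0$, which we shrink finitely many times.

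By the spectral spread condition, there are $0<a<b<ka$ with
$-b<{\rm Re}\,\lambda_i^{u_0}<-a$ for all $i$. Then, for some $M\geq1$ and all
$t\geq0$ and $u\in\V$,
\begin{equation}
\label{eq:exp}
\|\e^{tA^u}\|\leq M\e^{-at},\qquad\|\e^{-tA^u}\|\leq M\e^{bt}.
\end{equation}
Indeed, $\|\e^{\tau A^u}\|<\e^{-a\tau}$ and $\|\e^{-\tau A^u}\|<\e^{b\tau}$
hold at $u_0$ for some large $\tau$, and hence near $u_0$. Now write $t$ as a
multiple of $\tau$ plus a remainder in $[0,\tau)$.

\emph{Step 1: Polynomial coordinates.}
Apply the inverse function theorem to the smooth map
$(q,x)\mapsto(q,x+q(x))$ of $\mathcal P\times\R^n$ at $(q^{u_0},0)$. It shows
that the maps $p^u$ have local inverses $g^u$, with $g^u(0)=0$ and values in
the interior of $\X$, forming a $C^k$ family on a ball $|y|<\rho\leq1$. In the
coordinate $y=p^u(x)$, the system is
\[
\dot y=A^uy+R^u(y),\qquad R^u:=(L^up^u-A^up^u)\circ g^u .
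\]
The maps $R^u$ form a $C^k$ family. By \eqref{eq:poly}, their derivatives of
order less than $k$ vanish at the origin. Shrink $\V$ and $\rho$ so that
$\|\D^kR^u(y)\|\leq K$ for a constant $K$. Taylor's theorem gives
\begin{equation}
\label{eq:taylor}
\|\D^jR^u(y)\|\leq K|y|^{k-j},\qquad0\leq j\leq k.
\end{equation}

\emph{Step 2: The limit as a time-one map.}
On the ball $|w|<\rho/M$, the substitution $y=\e^{tA^u}w$ yields
\begin{equation}
\label{eq:w}
\dot w=Y^{t,u}(w):=\e^{-tA^u}R^u(\e^{tA^u}w).
\end{equation}
By \eqref{eq:exp}, \eqref{eq:taylor}, and $|w|<1$, we have for
$0\leq j\leq k$
\begin{equation}
\label{eq:key}
\begin{aligned}
\|\D^jY^{t,u}(w)\|
&\leq\|\e^{-tA^u}\|\cdot K|\e^{tA^u}w|^{k-j}\cdot\|\e^{tA^u}\|^j\\
&\leq KM^{k+1}\e^{-(ka-b)t}.
\end{aligned}
\end{equation}
In the time variable $s=t/(1+t)\in[0,1)$, equation \eqref{eq:w} reads
\[
dw/ds=Z^{s,u}(w):=(1+t)^2\,Y^{t,u}(w).
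\]
By \eqref{eq:key}, $\D^jZ^{s,u}(w)\to0$ as $s\to1$, uniformly in $(u,w)$, for
$0\leq j\leq k$. Setting $Z^{1,u}:=0$ thus gives a $C^k$ family indexed by
$[0,1]\times\V$. Moreover, $Z^{s,u}(0)=0$ and $\D Z^{s,u}(0)=0$, since
$k\geq2$. Apply Proposition~\ref{prop:ode} around the solution $w\equiv0$. The
time-one maps $W^u$ are defined for $(u,w_0)$ near $(u_0,0)$, they form a $C^k$
family, and $\D W^u(0)=I$.

Let $\B\subset\X$ be a small open ball about the origin, and shrink $\V$. For
$(u,x)\in\V\times\B$, the solution $w(t)$ of \eqref{eq:w} with $w(0)=p^u(x)$
exists for all $t\geq0$ and tends to $W^u(p^u(x))$. Undoing the substitutions
and using uniqueness of solutions, we find
\begin{equation}
\label{eq:undo}
S_t^u(x)=g^u(\e^{tA^u}w(t)),
\end{equation}
and so $w(t)=\e^{-tA^u}p^u(S_t^u(x))$. Hence the limit \eqref{eq:limit} exists
on $\B$ and equals $W^u\circ p^u$. This map has derivative $I$ at the origin,
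so we can shrink $\B$ to make $W^{u_0}\circ p^{u_0}$ a diffeomorphism of $\B$
onto its image.

\emph{Step 3: The whole state space.}
By Assumption~\ref{asm:ges}, there is $T$ with $S_T^{u_0}(\X)\subset\B$. By
compactness and Remark~\ref{rem:flow}, we may assume that
$S_T^u(\X)\subset\B$ for all $u\in\V$. Replacing $t$ by $t+T$ in
\eqref{eq:limit} shows that the limit exists on all of $\X$ and that
\[
\psi^u=\e^{-TA^u}\,(W^u\circ p^u)\circ S_T^u,\qquad u\in\V.
\]
Thus the maps $\psi^u$, $u\in\V$, form a $C^k$ family on $\X$, and
$\psi^{u_0}$ is a composition of $C^k$ diffeomorphisms. The point $u_0$ was
arbitrary and does not enter \eqref{eq:limit}, so both conclusions hold
throughout $\UU$. Shifting $t$ by any $\sigma\geq0$ in \eqref{eq:limit} gives
$\psi^u\circ S_\sigma^u=\e^{\sigma A^u}\psi^u$. Differentiating at $\sigma=0$
completes the proof of \eqref{eq:conj}.

\emph{Step 4: Uniqueness and the case $k=\infty$.}
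Let $\varphi$ be a $C^k$ solution of \eqref{eq:conj} for $u=u_0$. Then
$\varphi(0)=0$, because $A^u$ is invertible. With $J$ as in the preceding
proof, both $\varphi-J\varphi$ and $L^u(\varphi-J\varphi)$ are $O(|x|^k)$.
Hence $J\varphi$ satisfies \eqref{eq:poly}, and $J\varphi=p^u$ by
Proposition~\ref{prop:poly}. Every trajectory enters $\B$, so
$S_t^u(x)=O(\e^{-at})$ by \eqref{eq:exp} and \eqref{eq:undo}. Therefore
\[
\begin{aligned}
\varphi(x)&=\e^{-tA^u}\varphi(S_t^u(x))\\
&=\e^{-tA^u}p^u(S_t^u(x))+O(\e^{-(ka-b)t}),
\end{aligned}
\]
and letting $t\to\infty$ gives $\varphi=\psi^u$.

Finally, let $k=\infty$. Each $u_0$ has a neighborhood on which the
$\ell_0$-spectral spread condition holds for some finite $\ell_0\geq2$. On that
neighborhood, the finite case applies with every $\ell\geq\ell_0$ in place of
$k$. By uniqueness, the resulting maps do not depend on $\ell$ or on the
neighborhood. They thus form a $C^\ell$ family for every $\ell$, and they are
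the only $C^\infty$ solutions of \eqref{eq:conj}.
\end{proof}

\end{document}
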